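# Entropy inequalities for mean field particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a mean field particle model satisfies the entropy inequalities of independent random variables, with constants that depend neither on the population size $N$ nor on time. We consider discrete generation models with nondegenerate transitions, which may be nonreversible and time inhomogeneous. Shearer's inequality, the tensorization of entropy and hypercontractivity are each shown to be equivalent to the exponential stability of the limiting flow. No convexity or weak interaction is assumed.

We also prove a gap theorem. Either the time-uniform variance of the occupation measures is $O(1/N)$ and all these inequalities hold, or it is at least of order $N^{-2/3}$. The exponent $2/3$ is optimal.

Finally, we treat McKean–Vlasov diffusions on the torus with an arbitrary smooth interaction kernel. Their steady states satisfy a logarithmic Sobolev inequality uniformly in $N$ if and only if the nonlinear equation is exponentially stable.

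## 1. Introduction

### 1.1. Mean field particle models

Consider standard Borel spaces $(E_n)_{n\ge0}$ and Markov kernels $K_{n,\mu}$ from $E_{n-1}$ into $E_n$, indexed by the probability measures $\mu\in\mathcal P(E_{n-1})$. They define the nonlinear flow
$$\eta_n=\Phi_n(\eta_{n-1}),\qquad \Phi_n(\mu):=\mu K_{n,\mu},\qquad \Phi_{p,n}:=\Phi_n\circ\cdots\circ\Phi_{p+1}.$$
Optimal filters, Euler schemes for McKean–Vlasov equations and collision models of gases are all of this form. The associated particle model is the Markov chain $\xi_n=(\xi^i_n)_{i\le N}$ with initial law $\eta_0^{\otimes N}$ and transitions
$$\mathbf K_n(x,dy)=\prod_{i=1}^NK_{n,m(x)}(x^i,dy^i),\qquad m(x):=\frac1N\sum_{i=1}^N\delta_{x^i}.$$
We write $P_n$ for the law of $\xi_n$, and set $\eta^N_n=m(\xi_n)$ and $\mathbf K_{p,n}=\mathbf K_{p+1}\cdots\mathbf K_n$. The model is *restarted from* $(p,\mu)$ when it starts at time $p$ with law $\mu^{\otimes N}$.

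Del Moral and Rio [12] proved Hoeffding, Bennett and Bernstein inequalities for the averages $\eta^N_n(f)$. Their constants are sums of first and second order characteristics of the maps $\Phi_{p,n}$, which they bounded uniformly in time for mixing Feynman–Kac models. This leaves two questions.

* Which models concentrate uniformly in time?
* For independent variables, concentration of nonlinear statistics comes largely from the tensorization of entropy [3]. Does this principle survive the interaction?

We show that the two questions have the same answer.

We use the following notation. The set $\mathrm{Osc}_1$ consists of the measurable functions with $\operatorname{osc}(f)\le1$. We put $\|\mu-\nu\|=\sup_{\mathrm{Osc}_1}|(\mu-\nu)(f)|$ and $\beta(D)=\sup_{\mathrm{Osc}_1}\operatorname{osc}(Df)$. The entropy of a positive variable is
$$\operatorname{Ent}(Z)=\mathbb E(Z\log Z)-\mathbb E(Z)\log\mathbb E(Z).$$
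We write $\operatorname{Ent}(Z\mid\cdot)$ for its conditional version and $\operatorname{Ent}_\nu$ for the entropy under $\nu$. The sub-Gaussian and subexponential Orlicz norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

Unless stated otherwise, test functions $F$ on $E^N_n$ are positive, bounded and bounded away from zero. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on $N$, on time, on the initial condition or on the test function.

### 1.2. Description of the main results

Our standing condition $(H)$ is stated in Section 3. It requires the kernels $K_{n,\mu}$ to have densities between $1/\kappa$ and $\kappa$ that depend on $\mu$ with second order regularity. The constant $\kappa$ is arbitrary, so multiple equilibria, cycles and chaotic flows are all allowed.

The flow is *exponentially stable* if
$$\|\Phi_{p,n}(\mu)-\Phi_{p,n}(\nu)\|\le C\rho^{\,n-p}\qquad\text{for all }p\le n\text{ and all }\mu,\nu. \tag{S}$$
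The time-uniform variance is
$$\mathcal V(N):=\sup\operatorname{Var}\big(\eta^N_n(f)\big),$$
where the supremum is over all restarts $(p,\mu)$, all $n\ge p$ and all $f\in\mathrm{Osc}_1$.

**Theorem 1.1.** *Assume $(H)$ and fix any $\eta_0$. The following assertions are equivalent, all constants being independent of $N$ and $n$.*

1. *The flow satisfies $(S)$.*
2. *(Shearer's inequality.) For all weights $\alpha_I\ge0$ on the subsets of $\{1,\dots,N\}$ such that $\sum_{I\ni i}\alpha_I\ge1$ for every $i$,*
$$\operatorname{Ent}\big(F(\xi_n)\big)\le C\sum_I\alpha_I\,\mathbb E\operatorname{Ent}\big(F(\xi_n)\mid\xi^j_n,\ j\notin I\big).$$
3. *(Tensorization.)* $\ \operatorname{Ent}(F(\xi_n))\le C\sum_{i}\mathbb E\operatorname{Ent}(F(\xi_n)\mid\xi_n^j,\ j\ne i)$.
4. *(Hypercontractivity.) For some $r>2$,* $\ \|\mathbf K_{n+1}F\|_{L^r(P_n)}\le\|F\|_{L^2(P_{n+1})}$.
5. *(Transfer from independent samples.) For some $\theta>0$, every restart $(p,\mu)$ and every measurable $A\subset E_n^N$,*
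$$\mathbb P(\xi_n\in A)\le 2\,\big[\Phi_{p,n}(\mu)^{\otimes N}(A)\big]^\theta.$$
6. $\sup_NN\mathcal V(N)<\infty$.

Assertion 3 is the starting point of the entropy method, and it contains the Efron–Stein inequality. By assertion 5, every exponential inequality for independent samples holds for the particles, uniformly in time, with a constant loss in the exponent. This includes the inequalities for suprema of empirical processes and for $U$-statistics.

Assertions 2–4 concern a single initial law, yet they force the global stability of the flow. Conversely, a variance bound for linear statistics implies all the other assertions. In fact a much weaker bound, for one value of $N$, is enough.

**Theorem 1.2.** *Assume $(H)$. There are constants $c_*,C_*>0$, depending only on $\kappa$, with the following property. If*
$$\mathcal V(N)+1/N\le c_*N^{-2/3}$$
*for one integer $N$, then, with $\tau=C_*(1+N\mathcal V(N))$,*
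$$\|\Phi_{p,n}(\mu)-\Phi_{p,n}(\nu)\|\le\tau e^{-(n-p)/\tau}\|\mu-\nu\|.$$
*Hence either $\mathcal V(N)=O(1/N)$ or $\liminf N^{2/3}\mathcal V(N)\ge c_*$. There is a model of the second kind with $\mathcal V(N)=O(N^{-2/3})$.*

Nonlinear diffusions with general interaction kernels were left aside in [12]. Let $b:\mathbb T^d\times\mathbb T^d\to\mathbb R^d$ be smooth, put $b(x,\mu)=\int b(x,y)\mu(dy)$, and consider
$$dX^i_t=b\big(X^i_t,m(X_t)\big)\,dt+\sqrt2\,dW^i_t,\qquad1\le i\le N, \tag{1.1}$$
with independent Brownian motions $W^i$. Let $\pi_N$ be the invariant law of (1.1), and let $\Phi_t$ be the flow of the equation $\partial_t\eta=\Delta\eta-\operatorname{div}(b(\cdot,\eta)\eta)$.

**Theorem 1.3.** *The logarithmic Sobolev inequality*
$$\operatorname{Ent}_{\pi_N}(F)\le C\,\pi_N\big(|\nabla F|^2/F\big)$$
*holds for all smooth $F>0$, with $C$ independent of $N$, if and only if $\sup_{\mu,\nu}\|\Phi_t(\mu)-\Phi_t(\nu)\|$ tends to zero exponentially fast.*

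Let us situate these results. Logarithmic Sobolev inequalities uniform in $N$ were obtained under convexity by Malrieu [18], and for weak interactions by Guillin, Liu, Wu and Zhang [14]. Delgadino, Gvalani, Pavliotis and Smith [8] conjectured that they are governed by the limiting equation. Recent work on this conjecture includes [2, 19, 24]. These articles concern Gibbs measures and rely on the explicit density and the free energy. Neither is available here, since $b$ need not be a gradient and $P_n$ has no closed form. For nonreversible dynamics, the criteria known to us require contraction or are perturbative; see for instance [20].

The analysis of averages is more developed. Delarue and Tse [7] use the linearized equation to bound weak errors uniformly in time. For Feynman–Kac models, see [11, 16]. Finite horizon comparisons with independent particles appear in [9], and Rényi bounds for marginals of Gibbs measures in [23].

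Assertions 2 and 3 are the block factorization and the approximate tensorization of [4, 5]. Theorems 1.1 and 1.2 may be read as a nonequilibrium, mean field counterpart of the equivalence theorem of Stroock and Zegarliński [21] for lattice spin systems. Like that theorem, they concern essentially compact models. We do not treat Gaussian transitions on the whole of $\mathbb R^d$, and we do not optimize constants.

The main difficulty is that $F$ may be concentrated on exponentially rare configurations, along which the linearized dynamics expands. We first show that a bounded number of steps reduces $\operatorname{osc}(\log F)$ to $\varepsilon N$. For such functions, the gradient commutes with the semigroup up to a triangular random operator and a small error. This operator contracts outside an event of probability $Ce^{-cN}$, which a weight $e^{\varepsilon N}$ cannot compensate. Theorem 1.2 is proved by using the perturbation decomposition of [12] as a lower bound.

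Section 2 presents examples, and Section 3 the regularity conditions. Section 4 compares the particles with independent ones. Theorems 1.1 and 1.2 are proved in Section 5, and Theorem 1.3 in Section 6.

## 2. Some examples

The regularity part of $(H)$ holds whenever the transition density is a function, with two bounded derivatives, of finitely many integrals $\mu(g_{x,y})$ of uniformly bounded functions. This covers all the discrete models below.

### 2.1. Feynman–Kac models

Let $\Phi_{n+1}(\mu)(f)=\mu(G_nM_{n+1}f)/\mu(G_n)$. Suppose that $c\le G_n\le1$ and that the kernels $M_n$ have densities between $c$ and $C$. For a fixed $\epsilon\in[0,1]$, the transitions
$$K_{n+1,\mu}(x,\cdot)=\epsilon G_n(x)M_{n+1}(x,\cdot)+(1-\epsilon G_n(x))\Phi_{n+1}(\mu)$$
satisfy $(H)$, and $(S)$ is classical [10, Chapter 4]. These particle filters therefore satisfy all the assertions of Theorem 1.1.

### 2.2. McKean–Vlasov models

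Condition $(H)$ holds for the recursion
$$\xi^i_{n+1}=a(\xi^i_n)+b(\xi^i_n,\eta^N_n)+W^i_n\pmod{\mathbb Z^d}$$
with nondegenerate Gaussian noise, measurable $a$ and bounded measurable $b$. The law of one particle given the others has a density between $1/\kappa$ and $\kappa$. Under $(S)$, assertion 3 therefore gives a logarithmic Sobolev inequality for $P_n$, uniformly in $n$ and $N$.

In continuous time, consider the Kuramoto–Sakaguchi kernel $b(x,y)=J\sin(y-x+\alpha)$ on $\mathbb R/2\pi\mathbb Z$, which is not a gradient interaction in general. *The measures $\pi_N$ satisfy a uniform logarithmic Sobolev inequality exactly when $J\cos\alpha<2$.*

Indeed, let $H$ and $I$ be the entropy and the Fisher information of $\eta_t$ relative to the uniform law. Then
$$H'=-I+J\cos\alpha\,|\eta_t(e^{ix})|^2.$$
The inequalities $I\ge2H$ and $H\ge|\eta_t(e^{ix})|^2$ give exponential stability when $J\cos\alpha<2$. Otherwise, the linearization at the uniform law has the eigenvalue $-1+Je^{-i\alpha}/2$, whose real part is nonnegative. Exponential stability then fails by Lemma 3.3.

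### 2.3. A McKean model of gases

On $E=\{-1,1\}$, multiply the velocity of each particle by that of a randomly chosen partner, and then flip it with probability $\delta\in(0,1/2]$. The mean velocity evolves by $u\mapsto(1-2\delta)u^2$. Thus $(H)$ and $(S)$ hold for every $\delta>0$, although this map is not a contraction when $\delta\le1/4$.

### 2.4. A critical model

On the same space, let $K_\mu(x,\cdot)$ have mean $\varphi(u)=u-u|u|/2$, where $u$ is the mean of $\mu$. Condition $(H)$ holds. Nonzero orbits decay like $2/n$, so $(S)$ fails.

We have $|\varphi(u)-\varphi(u')|\le|u-u'|(1-|u-u'|/4)$. By Jensen's inequality, the mean square error $v_n$ of the empirical mean satisfies
$$v_{n+1}\le v_n-\tfrac14v_n^{3/2}+1/N,\qquad v_0\le1/N.$$
The right side increases with $v_n\in[0,4]$, so $v_n\le(4/N)^{2/3}$ for all $n$. This proves the last assertion of Theorem 1.2.

## 3. Some regularity properties

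**Definition 3.1.** A functional $U:\mathcal P(E)\to\mathbb R$ belongs to $\mathcal C(a_1,a_2)$ if there are functions $U'_\mu$ with $\operatorname{osc}(U'_\mu)\le a_1$ such that
$$|U(\nu)-U(\mu)-(\nu-\mu)(U'_\mu)|\le a_2\|\nu-\mu\|^2.$$
We normalize the derivative by $\mu(U'_\mu)=0$.

Such a functional is $a_1$-Lipschitz, and for $0<t\le1$,
$$\Big|U'_\mu(z)-t^{-1}\big[U((1-t)\mu+t\delta_z)-U(\mu)\big]\Big|\le a_2t. \tag{3.1}$$

**Condition $(H)$.** There are $\kappa\ge1$ and $\lambda_n\in\mathcal P(E_n)$ such that:

* $(H_1)$ $K_{n,\mu}(x,dy)=k_n(\mu,x,y)\lambda_n(dy)$ with $1/\kappa\le k_n\le\kappa$.
* $(H_2)$ $k_n(\cdot,x,y)\in\mathcal C(\kappa,\kappa)$. We write $k'_{n,\mu}(z;x,y)$ for the derivative.
* $(H_3)$ $|k_n(\nu,x,y)-k_n(\mu,x,y)|\le\kappa\int|(\nu-\mu)(g)|\,T_{n,\mu,x,y}(dg)$ for some probability measures $T_{n,\mu,x,y}$ on $\mathrm{Osc}_1$.

All these objects are assumed jointly measurable. Condition $(H_3)$ is the form for densities of the Lipschitz condition $(K)$ of [12]. It is used only in Section 5.3.

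Note that $\int k'_{n,\mu}(z;x,y)\lambda_n(dy)=0$. The density $\phi_n(\mu,y)=\int\mu(dx)k_n(\mu,x,y)$ of $\Phi_n(\mu)$ belongs to $\mathcal C(2\kappa,3\kappa)$. Consequently
$$\Phi_n(\cdot)(f)\in\mathcal C(C,C)\quad\text{for all }n\text{ and all }f\in\mathrm{Osc}_1. \tag{R}$$
The derivative is $D_\mu\Phi_n(f)(z)=\int\phi'_{n,\mu}(z,y)f(y)\lambda_n(dy)$. Up to an additive constant, it equals
$$K_{n,\mu}(f)(z)+\iint\mu(dx)\,k'_{n,\mu}(z;x,y)f(y)\lambda_n(dy),$$
and it satisfies
$$\operatorname{osc}\big(D_\mu\Phi_n(f)\big)\le2\kappa\inf_{a\in\mathbb R}\lambda_n(|f-a|). \tag{3.2}$$

The next lemma uses the linearization of Jourdain and Tse [15].

**Lemma 3.2.** *Let $U\in\mathcal C(a_1,a_2)$. Then*
$$\sup_z|U'_\mu(z)-U'_\nu(z)|\le(a_1+10a_2)\|\mu-\nu\|. \tag{3.3}$$
*Let $X^1,\dots,X^N$ be independent with laws $\nu^i$. Put $\bar\nu=\frac1N\sum_i\nu^i$ and $\mu_i=\frac1N(\sum_{j\le i}\delta_{X^j}+\sum_{j>i}\nu^j)$. Then, for $l\le N$,*
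$$\Big|U(\mu_l)-U(\bar\nu)-\frac1N\sum_{i\le l}(\delta_{X^i}-\nu^i)(U'_{\mu_{i-1}})\Big|\le\frac{a_2}N. \tag{3.4}$$
*If $a_1=a_2=1$, then also*
$$\big\|U(m(X))-U(\bar\nu)-(m(X)-\bar\nu)(U'_{\bar\nu})\big\|_2\le C/N. \tag{3.5}$$

*Proof.* Take $t=\|\mu-\nu\|$ and expand $U((1-t)\mu+t\delta_z)-U((1-t)\mu+t\delta_{z'})$, first around $\mu$ and then around $\nu$. This gives $\operatorname{osc}(U'_\mu-U'_\nu)\le10a_2t$. Since $|\mu(U'_\mu-U'_\nu)|\le a_1t$, (3.3) follows. Expanding each increment $U(\mu_i)-U(\mu_{i-1})$ gives (3.4).

By orthogonality of martingale increments, (3.5) reduces to
$$\sup_{i,z}\|U'_{\mu_i}(z)-U'_{\bar\nu}(z)\|_2\le C/\sqrt N.$$
The variance of $U'_{\mu_i}(z)$ is at most $C/N$, by (3.3) and the Efron–Stein inequality. The bracket in (3.1) is a functional in $\mathcal C(2,2)$, so (3.4) bounds the bias by $2t+2/(Nt)$. Choose $t=N^{-1/2}$. ∎

For $\mu_q=\Phi_{p,q}(\mu)$, put $D_\mu\Phi_{p,n}=D_{\mu_p}\Phi_{p+1}\cdots D_{\mu_{n-1}}\Phi_n$. Let $a_1(\ell)$ and $a_2(\ell)$ be the best constants such that $\Phi_{p,p+\ell}(\cdot)(f)\in\mathcal C(a_1(\ell),a_2(\ell))$ for all $p$ and all $f\in\mathrm{Osc}_1$.

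**Lemma 3.3.** *Under $(R)$ and $(S)$, we have $a_1(\ell)+a_2(\ell)\le C\rho^\ell$.*

*Proof.* Propagate each one-step remainder by the subsequent derivatives. By induction on $\ell$, the derivative of $\Phi_{p,p+\ell}$ is the product just defined, and
$$a_2(\ell)\le C\sum_{k<\ell}a_1(k)^2\,a_1(\ell-1-k). \tag{3.6}$$
The sequence $a_1$ is submultiplicative. Hence $\Lambda=\lim a_1(\ell)^{1/\ell}$ exists and $a_1(\ell)\ge\Lambda^\ell$.

Suppose that $\Lambda\ge1$, and let $L>\Lambda$. By (3.6), $a_2(\ell)\le C_L\ell L^{2\ell}$. By (3.1) and $(S)$,
$$\Lambda^\ell\le a_1(\ell)\le C\rho^\ell/t+2a_2(\ell)\,t.$$
The choice $t=\rho^{\ell/2}L^{-\ell}$ yields $\Lambda\le\sqrt\rho\,L$. This is false when $L$ is close to $\Lambda$. Thus $\Lambda<1$, and (3.6) completes the proof. ∎

## 4. Some comparison inequalities

In this section the particles start at time $p$ from an arbitrary product law, possibly a point mass. Let $\eta_p$ be the average of its marginals, and $\eta_q=\Phi_{p,q}(\eta_p)$. Given the past, the particles at time $q$ are independent, and the average of their laws is
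$$\tilde\eta_q:=\Phi_q(\eta^N_{q-1}),\qquad\text{with }\tilde\eta_p:=\eta_p.$$

The first estimate does not use $(H)$. It applies to all the models of [12] whose one-step regularity constants are bounded in time.

**Proposition 4.1.** *Under $(R)$ and $(S)$, we have $\|U(\eta^N_n)-U(\eta_n)\|_{\psi_2}\le C/\sqrt N$ for all $U\in\mathcal C(1,1)$.*

*Proof.* By Lemma 3.3, $U_q=U\circ\Phi_{q,n}$ belongs to $\mathcal C(C\rho^{n-q},C\rho^{n-q})$. Apply (3.4) to each term of
$$U(\eta^N_n)-U(\eta_n)=\sum_{q=p}^n\big[U_q(\eta^N_q)-U_q(\tilde\eta_q)\big].$$
Up to an error $C/N$, this is a martingale whose increments are bounded by constants with squares summing to at most $C/N$. Azuma's inequality applies. ∎

Let $\overline{\mathbb P}$ be the law under which the particles have the same initial distribution and move independently with the kernels $\overline K_q=K_{q,\eta_{q-1}}$.

**Proposition 4.2.** *Under $(H)$ and $(S)$, there is $\theta>0$ such that, for $n>p$ and $0\le F\le1$,*
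$$\mathbb EF(\xi_n)\le2\big(\overline{\mathbb E}F(\xi_n)\big)^\theta,\qquad\overline{\mathbb E}F(\xi_n)\le2\big(\mathbb EF(\xi_n)\big)^{c/(n-p)}. \tag{4.1}$$

*Proof.* Set
$$Z_q=\sum_i\int\big|k_{q+1}(\eta^N_q,\xi^i_q,y)-k_{q+1}(\eta_q,\xi^i_q,y)\big|^2\lambda_{q+1}(dy).$$
We first show that
$$\mathbb Ee^{cZ_q}\le2\quad\text{and}\quad\overline{\mathbb E}e^{cZ_q}\le2. \tag{4.2}$$
Given the past and $\xi^i_q$, the particles remain independent, and the average of their laws is within $1/N$ of $\tilde\eta_q$. By (3.4), the difference $k_{q+1}(\eta^N_q,\xi^i_q,y)-k_{q+1}(\tilde\eta_q,\xi^i_q,y)$ has $\psi_2$ norm at most $C/\sqrt N$. So does $\|\tilde\eta_q-\eta_q\|$, by Proposition 4.1 applied to $\phi_q(\cdot,y)$ and integrated in $y$. The first bound follows by convexity. The second is obtained in the same way, without conditioning on the past.

We also record a consequence of Hölder's inequality. If $\mathbb Ee^{\alpha S}\le2$, then
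$$\mathbb EF\le2\big(\mathbb E(Fe^{-S})\big)^{\alpha/(1+\alpha)}. \tag{4.3}$$

*The first inequality.* Fix $\rho\in(1-1/\kappa,1)$ and let $\overline F_q(x)=\overline{\mathbb E}(F(\xi_n)\mid\xi_q=x)$. At $\xi_q$, the values of $\mathbf K_{q+1}\overline F_{q+1}$ and $\overline F_q$ are the integrals of $F$ against $\bigotimes_iA^i$ and $\bigotimes_iB^i$, where
$$A^i=K_{q+1,\eta^N_q}\overline K_{q+2}\cdots\overline K_n(\xi^i_q,\cdot),\qquad B^i=\overline K_{q+1}\cdots\overline K_n(\xi^i_q,\cdot).$$
Put $u^i=dA^i/dB^i-1$ and $r_q=2\rho^{-(n-1-q)}$.

For $q\le n-2$, condition $(H_1)$ and Doeblin's contraction give $\sum_i\|u^i\|^2_\infty\le C\rho^{2(n-q)}Z_q$. Hoeffding's lemma gives $B^i((1+u^i)^r)\le\exp(r^2\|u^i\|_\infty^2/2)$. For $q=n-1$, we have directly $\prod_iB^i((1+u^i)^2)\le e^{\kappa Z_q}$. In both cases, Hölder's inequality yields
$$\mathbf K_{q+1}\overline F_{q+1}\le\overline F_q^{\,1-1/r_q}\exp(C\rho^{n-q}Z_q).$$

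Let $s_n=1$ and $s_q=s_{q+1}(1-1/r_q)$. These numbers are bounded below by some $s>0$. By Jensen's inequality,
$$\overline F_q(\xi_q)^{s_q}\exp\Big(-C\sum_{p\le j<q}\rho^{n-j}Z_j\Big)$$
is a supermartingale. Hence $\mathbb E(Fe^{-S})\le(\overline{\mathbb E}F)^s$, with $S=C\sum_{p\le j<n}\rho^{n-j}Z_j$. By (4.2) and convexity, $\mathbb Ee^{cS}\le2$, and (4.3) applies.

*The second inequality.* Let $\Lambda=d\overline{\mathbb P}/d\mathbb P$ on the time interval $[p,n]$, and let now $S=\kappa\sum_{p\le q<n}Z_q$. Under $\overline{\mathbb P}$, the factor of $\Lambda$ at time $q+1$ has conditional mean at most $e^{\kappa Z_q}$. Therefore
$$\overline{\mathbb E}(\Lambda e^{-S})\le1,\qquad\text{and so}\qquad\overline{\mathbb E}(Fe^{-S})\le(\mathbb EF)^{1/2} \tag{4.4}$$
by the Cauchy–Schwarz inequality. Apply (4.3) under $\overline{\mathbb P}$ with $\alpha=c/(n-p)$. ∎

**Lemma 4.3.** *Assume $(H)$ and $(S)$. For every $\varepsilon>0$ there are $\ell_0$ and $N_0$ such that*
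$$\operatorname{osc}(\log\mathbf K_{p,n}F)\le\varepsilon N$$
*for all $F$, whenever $n-p\ge\ell_0$ and $N\ge N_0$.*

*Proof.* Start the independent particles from a point $x$ at time $p$. At time $p+\ell$, the density of each of them is uniformly within $C\rho^\ell$ of the density of $\Phi_{p,p+\ell}(m(x))$. By $(S)$, the latter changes by at most $C\rho^\ell$ when $x$ is changed. All these densities are at least $1/\kappa$. Hence
$$\overline{\mathbb E}_xF(\xi_{p+\ell})\le e^{C\rho^\ell N}\,\overline{\mathbb E}_{x'}F(\xi_{p+\ell})\qquad\text{for all }x,x'. \tag{4.5}$$
Normalize $\sup F=1$ and put $G=\mathbf K_{p,p+\ell}F$. Combining (4.1) and (4.5), we obtain
$$\sup G\le2\big(2e^{C\rho^\ell N}(\inf G)^{c/\ell}\big)^\theta.$$
Fix $\ell$ such that $C\rho^\ell\le c\varepsilon/(2\ell)$. If $\operatorname{osc}(\log G)>\varepsilon N$, then $\inf G<e^{-\varepsilon N}$. For large $N$ this gives $\sup G\le e^{-c'N}$, with $c'=c'(\varepsilon)>0$. Since $\inf G\ge\inf F$, we have proved that
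$$\operatorname{osc}(\log G)\le\max\big(\varepsilon N,\ \operatorname{osc}(\log F)-c'N\big).$$
One step brings the oscillation below $2N\log\kappa$, and no step increases it. A bounded number of iterations ends the proof. ∎

## 5. A stochastic perturbation analysis

### 5.1. A gradient estimate

Let $x^{i\to z}$ be the configuration $x$ with its $i$th coordinate replaced by $z$. We consider vectors $g=(g^i)_{i\le N}$ of functions modulo constants, with norm $|g|^2=\sum_i\operatorname{osc}(g^i)^2$. Define
$$\mathsf dF(x)=\big(z\mapsto F(x^{i\to z})\big)_{i\le N},\qquad\gamma(F)=|\mathsf dF|^2/F.$$
The function $\gamma(F)$ is universally measurable.

For a function of one variable, $\operatorname{Ent}_\nu f\le\operatorname{Var}_\nu(f)/\nu(f)\le\operatorname{osc}(f)^2\nu(1/f)$. Therefore, for any random configuration $\xi$,
$$\sum_i\mathbb E\operatorname{Ent}\big(F(\xi)\mid\xi^j,\ j\ne i\big)\le\mathbb E\gamma(F)(\xi). \tag{5.1}$$
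In particular, $\operatorname{Ent}_\Pi F\le\Pi(\gamma(F))$ for every product measure $\Pi$.

For $x\in E^N_{n-1}$, define the linear operator
$$(J_{n,x}g)^i=K_{n,m(x)}(g^i)+c_{n,x}(g),$$
where
$$c_{n,x}(g)(z)=\frac1N\sum_j\int k'_{n,m(x)}(z;x^j,y)g^j(y)\lambda_n(dy).$$
We have $\operatorname{osc}(c_{n,x}(g))\le\kappa|g|/\sqrt N$, so that $\|J_{n,x}\|\le C$.

**Lemma 5.1.** *Assume $(H)$. Let $G=\mathbf K_nF$ and $h(x)=\operatorname{Ent}_{\mathbf K_n(x,\cdot)}(F)/G(x)$. Then $G(x^{i\to z})\le CG(x)$, and*
$$\gamma(G)\le CGh\le C\,\mathbf K_n\gamma(F). \tag{5.2}$$
*Moreover,*
$$\mathsf dG(x)=J_{n,x}\mathbf K_n(\mathsf dF)(x)+e(x),\qquad\text{with}\quad\frac{|e|^2}G\le C\,\frac{1+h}N\,\mathbf K_n\gamma(F). \tag{5.3}$$

*Proof.* Drop the time index, fix $x$, and normalize $G(x)=1$. Let $Y$ have the product law $\mathbf K(x,\cdot)$, and let $Q$ be the law with density $F$ with respect to it. The relative entropy of $Q$ is $h$. The variational formula for entropy gives, for centered $X$,
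$$|Q(X)|\le C\|X\|_{\psi_2}\sqrt h,\qquad|Q(X)|\le C\|X\|_{\psi_1}(\sqrt h+h). \tag{5.4}$$

Fix points $z_1,\dots,z_N$, and put $\mu=m(x)$. Define
$$r_i=\frac{k(\mu,z_i,Y^i)}{k(\mu,x^i,Y^i)}-1,\qquad s_{ij}=\frac{k'_\mu(z_i;x^j,Y^j)-k'_\mu(x^i;x^j,Y^j)}{k(\mu,x^j,Y^j)},\qquad S_i=\frac1N\sum_{j\ne i}s_{ij}.$$
These variables are bounded and centered, and $\|S_i\|_{\psi_2}\le C/\sqrt N$.

Let $L_i$ be the density of $\mathbf K(x^{i\to z_i},\cdot)$ with respect to $\mathbf K(x,\cdot)$. By $(H_2)$, its $i$th factor is $1+r_i+O(1/N)$, and the others are $1+s_{ij}/N+O(1/N^2)$. Hence $L_i=(1+r_i)e^{S_i}+O(1/N)$, uniformly. This proves $G(x^{i\to z})\le CG(x)$, and also the expansion
$$L_i-1=A_i+r_iS_i+R_i,\qquad A_i=r_i+\frac1N\sum_js_{ij},\qquad|R_i|\le C\big(S_i^2+1/N\big).$$
All three terms are centered, and $G(x^{i\to z_i})-G(x)=Q(L_i-1)$.

If $\sum_i\alpha_i^2=1$, then $\sum_i\alpha_iA_i$ is a sum of independent centered functions of the $Y^j$, bounded by $C(|\alpha_j|+N^{-1/2})$. By (5.4), $\sum_iQ(A_i)^2\le Ch$. Furthermore $\|r_iS_i+R_i\|_{\psi_2}\le C/\sqrt N$, so $\sum_iQ(r_iS_i+R_i)^2\le Ch$. Taking suprema over the $z_i$ gives the first inequality in (5.2). The second follows from (5.1).

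Now put $g=\mathbf K(\mathsf dF)(x)$, so that $g^j(y)=\mathbb E(F(Y)\mid Y^j=y)$. Then
$$Q(A_i)=(J_xg)^i(z_i)-(J_xg)^i(x^i).$$
It remains to bound the two other terms more precisely. By (5.4),
$$\sum_iQ(R_i)^2\le Ch(1+h)/N,\qquad Q(S_i^2)\le C(1+h)/N.$$
Let $o_i$ be the oscillation of $z\mapsto F(Y^{i\to z})$. The variable $r_i$ is centered and $S_i$ does not depend on $Y^i$. Integrating first in $Y^i$, we obtain
$$Q(r_iS_i)^2\le C\big(\mathbb E|S_i|o_i\big)^2\le C\,Q(S_i^2)\,\mathbb E\big(o_i^2/F(Y)\big).$$
Sum over $i$, use $h\le\mathbf K\gamma(F)(x)$, and take suprema over the $z_i$. This gives (5.3). ∎

Put $\mathcal J_{p,n}=J_{p+1,\xi_p}\cdots J_{n,\xi_{n-1}}$.

**Lemma 5.2.** *Under $(H)$ and $(S)$, there is an integer $\ell$ such that, for all $p$ and $x$,*
$$\mathbb P\big(\|\mathcal J_{p,p+\ell}\|>1/4\ \big|\ \xi_p=x\big)\le Ce^{-cN}.$$

*Proof.* Write
$$K^\xi_{q,n}=K_{q+1,\eta^N_q}\cdots K_{n,\eta^N_{n-1}},\qquad D^\xi_{p,q}=D_{\eta^N_p}\Phi_{p+1}\cdots D_{\eta^N_{q-1}}\Phi_q.$$
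The function $c_{n,x}(g)$ is common to all components. On vectors with equal components, $J_{n,x}$ acts as $D_{m(x)}\Phi_n$. Consequently
$$(\mathcal J_{p,n}g)^i=K^\xi_{p,n}g^i+\sum_{q=p}^{n-1}D^\xi_{p,q}\,c_{q+1,\xi_q}\big(K^\xi_{q+1,n}g\big).$$
Doeblin's contraction then gives
$$\|\mathcal J_{p,n}\|\le\rho^{n-p}+C\sum_{q=p}^{n-1}\rho^{n-q}\beta(D^\xi_{p,q}). \tag{5.5}$$
Let $\eta_q=\Phi_{p,q}(m(x))$. If $D^\xi_{p,q}$ is replaced by $D_{\eta_p}\Phi_{p,q}$, Lemma 3.3 bounds the right side by $C\ell\rho^\ell$, where $\ell=n-p$. Fix $\ell$ so that this is at most $1/8$.

The two products have the same first factor. Telescoping and using (3.2), we find that the replacement costs at most $C_\ell\sum_{p<j<n}\Delta_j$, where
$$\Delta_j=\iint\big|\phi'_{j+1,\eta^N_j}(z,y)-\phi'_{j+1,\eta_j}(z,y)\big|\,\lambda_j(dz)\lambda_{j+1}(dy).$$
By (3.1) and Proposition 4.1, for each $t\in(0,1]$ we have $\Delta_j\le Ct+X_{j,t}/t$, with $\|X_{j,t}\|_{\psi_2}\le C/\sqrt N$. Take for $t$ a sufficiently small constant. ∎

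**Proposition 5.3.** *Assume $(H)$ and $(S)$, and let $F_q=\mathbf K_{q,n}F$. There is $N_0$ such that, for $N\ge N_0$ and $q<n$,*
$$\gamma(F_q)\le C\rho^{n-q}\,\mathbf K_{q,n-1}\gamma(F_{n-1}).$$

*Proof.* Take $\ell$ and $c$ from Lemma 5.2. Let $\varepsilon\in(0,c)$, to be chosen below, and suppose that $n-q-\ell\ge\ell_0(\varepsilon)$. By Lemma 4.3, $\operatorname{osc}(\log F_j)\le\varepsilon N$ for all $j\le q+\ell$. In particular $h\le\varepsilon N$ at each step between $q$ and $q+\ell$.

Iterating (5.3) from $\xi_q=x$ gives
$$\mathsf dF_q(x)=\mathbb E\big[\mathcal J_{q,q+\ell}\,\mathsf dF_{q+\ell}(\xi_{q+\ell})\big]+\sum_{j=q}^{q+\ell-1}\mathbb E\big[\mathcal J_{q,j}\,e_j(\xi_j)\big]. \tag{5.6}$$
Put $\Gamma=\mathbf K_{q,q+\ell}\gamma(F_{q+\ell})(x)$. By the Cauchy–Schwarz inequality, the squared norm of the first term is at most
$$\Gamma\ \mathbb E\big[\|\mathcal J_{q,q+\ell}\|^2F_{q+\ell}(\xi_{q+\ell})\big]\le\Gamma F_q(x)\Big(\frac1{16}+C_\ell\,e^{\varepsilon N}e^{-cN}\Big). \tag{5.7}$$
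Here we used $F_{q+\ell}\le e^{\varepsilon N}F_q(x)$ on the exceptional event. By (5.2) and (5.3), the squared norm of the $j$th error term is at most
$$C_\ell F_q(x)\,\mathbb E\big[|e_j|^2/F_j\big]\le C_\ell(\varepsilon+1/N)\,\Gamma F_q(x).$$
Choose $\varepsilon$ small and then $N_0$ large. We obtain
$$\gamma(F_q)\le\tfrac14\mathbf K_{q,q+\ell}\gamma(F_{q+\ell}).$$
Iterate this bound, and use (5.2) for the boundedly many remaining steps. ∎

### 5.2. Proof of Theorem 1.1

The link between the entropy assertions is the inequality
$$\operatorname{Ent}_{P_n}(F)\le C\,\mathbb E\operatorname{Ent}\big(F(\xi_n)\mid\xi_{n-1}\big),\qquad n\ge1. \tag{5.8}$$

**Assertion 1 implies (5.8).** The initial law and the transitions are product measures. The chain rule for entropy and (5.1) therefore give
$$\operatorname{Ent}_{P_n}(F)\le\mathbb E\operatorname{Ent}\big(F(\xi_n)\mid\xi_{n-1}\big)+\sum_{q<n}P_q(\gamma(F_q)).$$
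For $N\ge N_0$, Proposition 5.3 bounds the sum by $CP_{n-1}(\gamma(F_{n-1}))$. The first inequality in (5.2) then yields (5.8).

For $N<N_0$, we have $P_n\le\kappa^{2N}\mathbf K_n(x,\cdot)$ for every $x$. Since $\operatorname{Ent}_\nu F=\inf_{a>0}\nu(F\log(F/a)-F+a)$, with a nonnegative integrand, (5.8) holds with $C=\kappa^{2N_0}$.

**(5.8) implies assertions 2 and 3.** Product measures satisfy Shearer's inequality with constant one [4, 5]. Apply it conditionally on $\xi_{n-1}$. Then remove $\xi_{n-1}$ from the conditioning, which can only increase an expected conditional entropy. Assertion 3 is the case of singletons.

**Assertion 3 implies assertion 4.** This is a discrete time form of Gross's implication [13]. Let $G=\mathbf K_{n+1}F$, and let $h$ be as in Lemma 5.1. For $r\in[2,3]$, put $\nu=G^rP_n/P_n(G^r)$, and let $H$ be the relative entropy of $\nu$ with respect to $P_n$.

Lemma 5.1 gives $\gamma(G^r)\le CG^{r-1}\gamma(G)\le CG^rh$. Assertion 3 and (5.1) then give $H\le C_1\nu(h)$, with $C_1$ independent of $r$. By Jensen's inequality, $\mathbf K_{n+1}(F^2)\ge G^2e^h$. The variational formula now yields
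$$\log P_{n+1}(F^2)\ge\nu(2\log G+h)-H\ge2\nu(\log G)-(1-1/C_1)H.$$
On the other hand, $\log\|G\|^2_{L^r(P_n)}=2\nu(\log G)-(2/r)H$. Any $r\in(2,3]$ with $2/r\ge1-1/C_1$ is suitable.

**Assertion 4 implies (5.8).** Interpolate between assertion 4 and the $L^1$ contraction by the Riesz–Thorin theorem, and differentiate at the $L^1$ endpoint. This gives
$$(1-1/r)\operatorname{Ent}_{P_{n-1}}(\mathbf K_nF)\le\tfrac12\operatorname{Ent}_{P_n}(F).$$
Since $r>2$, the chain rule yields (5.8). Assertions 2, 3 and 4 are thus equivalent.

**Assertions 3 and 4 imply assertion 1.** Apply assertion 4 to $F^{s/2}$ and use Jensen's inequality. We get $\|\mathbf K_{q+1}F\|_{sr/2}\le\|F\|_s$ for $s\ge2$. Iterating, and using $\mathbf K_{p+1}(x,\cdot)\le\kappa^{2N}P_{p+1}$, we find
$$\mathbf K_{p,n}F(x)\le\kappa^{2N/s}\|F\|_{L^2(P_n)},\qquad s=2(r/2)^{n-p-1}.$$
Take $F(y)=\exp(tN[m(y)(f)-a])$, where $f\in\mathrm{Osc}_1$ and $a$ is the mean of $m(\cdot)(f)$ under $P_n$. Assertion 3 and Herbst's argument [3] give $\|F\|_{L^2(P_n)}\le e^{CNt^2}$. By Jensen's inequality,
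$$t\big[\mathbb E(\eta^N_n(f)\mid\xi_p=x)-a\big]\le C/s+Ct^2\qquad\text{for all }t\in\mathbb R.$$
The bracket is therefore at most $C/\sqrt s$ in absolute value. Integrate $x$ against $\mu^{\otimes N}$ and against $\nu^{\otimes N}$, and subtract. Let $N\to\infty$ at fixed $p$ and $n$, using (3.4). This proves $(S)$.

**The remaining implications.** Assertion 1 implies assertion 5 by Proposition 4.2. Assertion 5 implies assertion 6 by Hoeffding's inequality. Finally, assertion 6 implies assertion 1 by the criterion of Theorem 1.2, which we prove next. ∎

### 5.3. Proof of Theorem 1.2

We no longer assume $(S)$, and the constants depend only on $\kappa$. Put $\varepsilon^2=\mathcal V(N)+1/N$. The hypothesis says that $N\varepsilon^3$ is small.

Restart the model from $(p,\mu)$. We linearize along the mean measures, and set
$$\mu_q=\mathbb E\eta^N_q=\mathbb E\tilde\eta_q,\qquad A_{q+1}=D_{\mu_q}\Phi_{q+1},\qquad A_{q,n}=A_{q+1}\cdots A_n.$$

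*Step 1: the remainders.* We claim that
$$\mathbb E\|\tilde\eta_q-\mu_q\|^2\le C\varepsilon^2. \tag{5.9}$$
For $g\in\mathrm{Osc}_1$, we have $\operatorname{Var}(\tilde\eta_q(g))\le\operatorname{Var}(\eta_q^N(g))\le\varepsilon^2$. Write
$$\phi_{q+1}(\tilde\eta_q,y)-\phi_{q+1}(\mu_q,y)=(\tilde\eta_q-\mu_q)\big(k_{q+1}(\mu_q,\cdot,y)\big)+\tilde\eta_q\big(k_{q+1}(\tilde\eta_q,\cdot,y)-k_{q+1}(\mu_q,\cdot,y)\big).$$
This vanishes for $q=p$. For $q>p$, we have $\tilde\eta_q\le\kappa\lambda_q$, and $(H_3)$ bounds the $L^2$ norm by $C\varepsilon$. By (3.4), replacing $\tilde\eta_q$ by $\eta^N_q$ on the left costs $C/\sqrt N$. Integration in $y$ gives $\mathbb E\|\tilde\eta_{q+1}-\Phi_{q+1}(\mu_q)\|^2\le C\varepsilon^2$, and (5.9) follows.

Now consider the remainder
$$R_q(f)=\big[\Phi_{q+1}(\eta^N_q)-\Phi_{q+1}(\mu_q)-(\eta^N_q-\mu_q)A_{q+1}\big](f).$$
With $U=\Phi_{q+1}(\cdot)(f)$, it is the sum of three terms:

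* the remainder in (3.5) around $\tilde\eta_q$;
* the conditionally centered average $(\eta^N_q-\tilde\eta_q)(U'_{\tilde\eta_q}-U'_{\mu_q})$;
* the Taylor remainder of $U$ between $\mu_q$ and $\tilde\eta_q$.

For $f\in\mathrm{Osc}_1$, their $L^1$ norms are at most $C/N$, $C\varepsilon/\sqrt N$ and $C\varepsilon^2$, by (3.5), (3.3) and (5.9). Hence
$$\mathbb E|R_q(f)|\le C\varepsilon^2\operatorname{osc}(f),\qquad\|\mu_{q+1}-\Phi_{q+1}(\mu_q)\|\le C\varepsilon^2. \tag{5.10}$$

*Step 2: an estimate on time windows.* Fix $n$ and a bounded function $f$. Put
$$f_q=A_{q,n}f,\quad o_q=\operatorname{osc}(f_q),\quad Y_q=(\eta^N_q-\mu_q)(f_q),\quad W_q=(\eta^N_q-\tilde\eta_q)(f_q).$$
Then $Y_p=W_p$, $\ \mathbb E|Y_q|\le\varepsilon o_q$, and
$$Y_{q+1}-Y_q=W_{q+1}+R_q(f_{q+1})-\mathbb ER_q(f_{q+1}).$$
For $p\le l<l'\le n$, let $S=\sum_{l\le q<l'}o_q^2$. Let $M$ be the sum of the $W_q$ over $l<q\le l'$, to which we add $W_p$ if $l=p$.

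By $(H_1)$ and (3.2), $\mathbb EW_q^2\ge c\operatorname{Var}_{\lambda_q}(f_q)/N\ge c\,o_{q-1}^2/N$ for $q>p$. Thus $\|M\|_2^2\ge cS/N$. If $S\ge o_{l'}^2$, Azuma's inequality also gives $\|M\|_4^2\le CS/N$. Hölder's inequality and (5.10) then imply
$$c\sqrt{S/N}\le\mathbb E|M|\le\varepsilon\big(o_{l'}+1_{l>p}\,o_l\big)+C\varepsilon^2\sqrt{(l'-l)S}.$$
The last term can be absorbed when $l'-l\le L:=\lfloor c'/(N\varepsilon^4)\rfloor$, for a small $c'$. For such windows we obtain
$$S\le\Gamma\big(o_{l'}^2+1_{l>p}\,o_l^2\big),\qquad\Gamma:=CN\varepsilon^2\ge1. \tag{5.11}$$
This also holds trivially when $S<o_{l'}^2$. If $c_*$ is small enough, then $L\ge4\Gamma$. This is where the exponent $2/3$ arises.

*Step 3: summability.* Cut $[p,n]$ at its interior points in a given residue class modulo $L$. Sum (5.11) over the resulting windows, and average over the $L$ classes. We get
$$\sum_{p\le q<n}o_q^2\le\Gamma o_n^2+\frac{2\Gamma}L\sum_{p\le q<n}o_q^2,\qquad\text{hence}\qquad\sum_{p\le q\le n}o_q^2\le3\Gamma o_n^2.$$
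We continue as in Datko's theorem [6]. Applied to $(q,f_q)$ in place of $(n,f)$, this bound gives $S_q:=\sum_{p\le j\le q}o_j^2\le3\Gamma o_q^2$. Therefore $o_q\le2\sqrt{3\Gamma}\,(\sqrt{S_q}-\sqrt{S_{q-1}})$, and
$$\sum_{q=p}^n\operatorname{osc}(A_{q,n}f)\le6\Gamma\operatorname{osc}(f). \tag{5.12}$$

*Step 4: return to the true flow.* Let $\eta_q=\Phi_{p,q}(\mu)$ and $d_q=\|\eta_q-\mu_q\|$. By $(R)$ and (5.10),
$$\|\eta_{q+1}-\mu_{q+1}-(\eta_q-\mu_q)A_{q+1}\|\le C(d_q^2+\varepsilon^2).$$
Since $d_p=0$, (5.12) gives $d_n\le C\Gamma(\varepsilon^2+\max_{q<n}d_q^2)$. The number $\Gamma\varepsilon=CN\varepsilon^3$ is small, so $d_n\le\varepsilon$ for all $n$ by induction. By (3.3), $\beta(D_{\eta_q}\Phi_{q+1}-A_{q+1})\le C\varepsilon$.

The functions $g_q=D_{\eta_q}\Phi_{q,n}(f)$ satisfy
$$g_q=A_{q,n}f+\sum_{q\le j<n}A_{q,j}\big(D_{\eta_j}\Phi_{j+1}-A_{j+1}\big)g_{j+1}.$$
Put $T_q=\sum_{p\le j\le q}\operatorname{osc}(g_j)$. By (5.12), $T_n\le6\Gamma\operatorname{osc}(f)+C\Gamma\varepsilon T_n$. Hence $T_n\le\tau\operatorname{osc}(f)$, with $\tau=12\Gamma$.

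In the same way $T_q\le\tau\operatorname{osc}(g_q)$, that is, $T_{q-1}\le(1-1/\tau)T_q$. It follows that
$$\beta(D_\mu\Phi_{p,n})\le\tau e^{-(n-p)/\tau}.$$
Since $(p,\mu)$ is arbitrary, integration along segments gives the announced estimate. The dichotomy follows from Proposition 4.1, and its optimality from Section 2.4. ∎

## 6. McKean–Vlasov diffusions

This section proves Theorem 1.3. Let $\mathcal L=\Delta+B\cdot\nabla$ be the generator of (1.1), where $B_i(x)=b(x^i,m(x))$. Let $\mathbf P_t$ be its semigroup. For smooth $F>0$, write $F_t=\mathbf P_tF$ and $u_t=\log F_t$.

The operator norm of the Jacobian of $B$ is bounded uniformly in $N$. The Bakry–Émery estimates [1, Section 5.5], whose proofs do not use reversibility, give
$$|\nabla F_t|\le e^{Ct}\mathbf P_t|\nabla F|,\qquad\operatorname{Ent}_{\mathbf P_t}(F)\le e^{Ct}\mathbf P_t\Big(\frac{|\nabla F|^2}F\Big),\qquad\frac{|\nabla F_1|^2}{F_1}\le C\operatorname{Ent}_{\mathbf P_1}(F). \tag{6.1}$$

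### 6.1. The one-particle equations

Fix an integer $s>d/2+2$, and let $\mathcal H$ be the Sobolev space $H^s(\mathbb T^d)$ modulo constants. Put
$$L_\mu\varphi=\Delta\varphi+b(\cdot,\mu)\cdot\nabla\varphi,\qquad A_\mu\varphi=L_\mu\varphi+\int\mu(dy)\,b(y,\cdot)\cdot\nabla\varphi(y).$$
We use the following standard parabolic estimates for the propagator $Q_{\tau,t}$ of $L_{\mu_\tau}$. They are uniform over all paths $(\mu_\tau)$.

* Over a unit time interval, the transition density is bounded above and below, with bounded derivatives of all orders.
* $\|\nabla Q_{\tau,t}f\|_\infty\le C(t-\tau)^{-1/2}\operatorname{osc}(f)$ for $t-\tau\le1$.
* By Doeblin's contraction, $Q_{\tau,t}$ has norm at most $Ce^{-c(t-\tau)}$ on $\mathcal H$.

Let $\varphi$ solve $-\partial_\tau\varphi_\tau=A_{\Phi_\tau(\mu)}\varphi_\tau$ with $\varphi_t=f$, and set $D_\mu\Phi_t(f)=\varphi_0$. Duhamel's formula and Gronwall's lemma extend the gradient bound to $\varphi$. They also show that $D_\mu\Phi_1$ maps $\mathrm{Osc}_1$ into a bounded subset of $\mathcal H$. For $\sigma_\tau=\Phi_\tau(\nu)-\Phi_\tau(\mu)$, differentiation of $\sigma_\tau(\varphi_\tau)$ gives
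$$\sigma_t(f)=\sigma_0(\varphi_0)+\int_0^t\!\iint b(y,z)\cdot\nabla\varphi_\tau(y)\,\sigma_\tau(dy)\sigma_\tau(dz)\,d\tau.$$
Hence $\|\sigma_t\|\le C\|\sigma_0\|$ for $t\le1$, and $\Phi_1$ satisfies $(R)$. If the flow is exponentially stable, Lemma 3.3 yields
$$\|D_\mu\Phi_t\|_{\mathcal H\to\mathcal H}\le Ce^{-ct}. \tag{6.2}$$

### 6.2. Two Harnack-type estimates

The first lemma uses a maximum principle in the manner of Li and Yau [17].

**Lemma 6.1.** *For all $i$ and all $t\ge1$, we have $|\nabla_iu_t|\le C$ and $|\nabla_i\log\pi_N|\le C$.*

*Proof.* Both logarithms solve an equation
$$\partial_tu=\Delta u+|\nabla u|^2\pm B\cdot\nabla u+V,$$
with $V=0$ or $V=-\operatorname{div}B$. For each coordinate direction $e$,
$$|\partial_eB|+\sum_j|\partial_e^2B_j|+|\partial_e^2V|\le C.$$
Let $w(t)=\max_{e,x}(-\partial_e^2u)$. By periodicity, $w\ge0$ and $|\nabla_ju|\le Cw$ for all $j$. Differentiate the equation twice in the direction $e$, and evaluate at a maximizing pair $(e,x)$. Since $|\nabla\partial_eu|\ge w$ there, for almost every $t$ we get
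$$w'\le-2|\nabla\partial_eu|^2+C|\nabla\partial_eu|+C(1+w)\le-w^2+C(1+w).$$
Thus $w(t)\le C$ for $t\ge1$, whatever the value of $w(0)$. ∎

**Lemma 6.2.** *Suppose that the flow is exponentially stable. For every $\varepsilon>0$ there are $t_0$ and $N_0$ such that $\operatorname{osc}(u_t)+|\nabla u_t|^2\le\varepsilon N$ for all $F$, all $t\ge t_0$ and all $N\ge N_0$.*

*Proof.* Start from $x$, and put $\eta_t=\Phi_t(m(x))$ and $\zeta_t=\|m(X_t)-\eta_t\|_{H^{1-s}}$. Let $\overline{\mathbb P}$ be the law of independent particles with drift $b(\cdot,\eta_t)$, started from $x$.

Under $\overline{\mathbb P}$, Hoeffding's inequality in Hilbert space gives $\|\zeta_t\|_{\psi_2}\le C/\sqrt N$ for all $t$. Under $\mathbb P$, we have
$$\|\zeta_t\|_{\psi_2}\le C_T/\sqrt N\qquad(t\le T). \tag{6.3}$$
Indeed, $\sqrt N\zeta_t$ is a $C$-Lipschitz function of $X_t$. Its mean is at most $C_T$ by synchronous coupling [22], and the second inequality in (6.1) gives Gaussian concentration.

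On $[0,\ell]$, Girsanov's theorem gives $d\overline{\mathbb P}/d\mathbb P=\exp(M+S/2)$. Here $M$ is the terminal value of a $\overline{\mathbb P}$-martingale with bracket $S\le CN\int_0^\ell\zeta_t^2\,dt$. Thus (4.4) holds, and it also holds with the two laws exchanged. By (4.3) we obtain (4.1), with an exponent $\theta$ that may now depend on $\ell$. This dependence plays no role in the proof of Lemma 4.3.

The bound (4.5) follows from Section 6.1. Indeed, the densities of the flow are uniformly Lipschitz for $t\ge1$, so exponential stability also holds in the supremum norm. Finally, $\operatorname{osc}(u_1)\le CN$ by Lemma 6.1.

The proof of Lemma 4.3 therefore gives the bound on $\operatorname{osc}(u_t)$. The last inequality in (6.1) gives $|\nabla u_{t+1}|^2\le C\operatorname{osc}(u_t)$. ∎

### 6.3. Proof of Theorem 1.3

*Necessity.* By Lemma 6.1, $\mathbf P_1(x,\cdot)\le e^{CN}\pi_N$. The logarithmic Sobolev inequality then bounds the relative entropy of $\mathbf P_t(x,\cdot)$ with respect to $\pi_N$ by $CNe^{-ct}$, for $t\ge1$. For 1-Lipschitz $f$, Herbst's argument and (5.4) give
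$$\Big|\mathbb E_x\,m(X_t)(f)-\int m(y)(f)\,\pi_N(dy)\Big|\le Ce^{-ct/2}.$$
Letting $N\to\infty$ yields exponential stability in the Wasserstein distance. Interpolation with the Lipschitz bound on the densities gives it in total variation.

*Sufficiency.* For fixed $N$, the measure $\pi_N$ has a smooth positive density and satisfies a logarithmic Sobolev inequality. We may therefore suppose that $N$ is large. Put
$$I_k(t)=\pi_N\Big(\sum_i\frac{|\nabla_i^kF_t|^2}{F_t}\Big).$$
Since $\operatorname{Ent}_{\pi_N}(F)=\int_0^\infty I_1(t)\,dt$, we have to bound this integral by $CI_1(0)$.

We now measure $g_t=\mathsf dF_t$ in the Hilbert space $\mathcal H^N$, and set
$$\gamma_t=|g_t|^2/F_t,\qquad\mathcal D_t=F_t\,|\nabla(g_t/F_t)|^2,$$
where $\nabla$ acts on $x$. By Sobolev's embedding, $|\nabla F_t|^2/F_t\le C\gamma_t$.

*Step 1: commutation.* Write $b_i(y,z)=b(y,z)-b(y,x^i)$. Evaluating $\partial_tF=\mathcal LF$ at $x^{i\to z}$ gives
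$$(\partial_t-\mathcal L)g^i=L_{m(x)}g^i+\frac1Nb_i(z,z)\cdot\nabla_zg^i+\frac1N\sum_{j\ne i}b_i(x^j,z)\cdot\nabla_jF(x^{i\to z}).$$
Split $\nabla_jF(x^{i\to z})$ into $\nabla_jF(x)=\nabla_zg^j(x^j)$ and $\nabla_j[F(x^{i\to z})-F(x)]$. The second part has $H^s$ norm at most $C\|\nabla_jg^i\|_{\mathcal H}$. Modulo constants in $z$, we obtain $(\partial_t-\mathcal L)g=J_xg+e$, where
$$(J_xg)^i=L_{m(x)}g^i+\frac1N\sum_jb(x^j,\cdot)\cdot\nabla_zg^j(x^j)$$
and $|e|\le CN^{-1/2}(|g|+|\nabla g|)$. Therefore
$$|e|^2/F\le\frac CN\big[\mathcal D+(1+|\nabla u|^2)\gamma\big]. \tag{6.4}$$

The usual energy estimate gives $\langle g,J_xg\rangle\le C|g|^2$. For $t\ge1$, Lemma 6.1 gives $|\nabla u|^2\le CN$, and so
$$(\partial_t-\mathcal L)\gamma=-2\mathcal D+2\langle g,J_xg+e\rangle/F\le-\mathcal D+C\gamma.$$
Integrating, we find that for $t\ge1$ and $T\ge0$,
$$\gamma_{t+T}+\int_0^T\mathbf P_\tau\mathcal D_{t+T-\tau}\,d\tau\le e^{CT}\mathbf P_T\gamma_t. \tag{6.5}$$

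*Step 2: contraction.* Let $\mathcal J_\tau$ be the random propagator defined by $\partial_\tau\mathcal J_\tau=\mathcal J_\tau J_{X_\tau}$ and $\mathcal J_0=\mathrm{Id}$. It satisfies $\|\mathcal J_\tau\|\le e^{C\tau}$.

On vectors with equal components, $J_x$ acts as $A_{m(x)}$. Let $D^X_\tau$ be the propagator of $A_{m(X_\cdot)}$ on $[0,\tau]$. As in (5.5), Duhamel's formula gives
$$\|\mathcal J_T\|\le Ce^{-cT}+C\int_0^Te^{-c(T-\tau)}\|D^X_\tau\|\,d\tau.$$
We have $\|(A_\mu-A_\nu)\varphi\|_{H^{s-1}}\le C\|\mu-\nu\|_{H^{1-s}}\|\varphi\|_{\mathcal H}$. The parabolic energy estimate therefore yields
$$\sup_{\tau\le T}\|D^X_\tau-D_{m(x)}\Phi_\tau\|^2\le C_T\int_0^T\zeta_\tau^2\,d\tau.$$
By (6.2) and (6.3), we can fix $T$ so that $\mathbb P_x(\|\mathcal J_T\|>1/4)\le Ce^{-cN}$ for all $x$.

Itô's formula gives the analogue of (5.6):
$$g_{t+T}(x)=\mathbb E_x\big[\mathcal J_Tg_t(X_T)\big]+\int_0^T\mathbb E_x\big[\mathcal J_\tau e_{t+T-\tau}(X_\tau)\big]\,d\tau.$$
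Let $t\ge t_0(\varepsilon)\vee1$, with $t_0$ as in Lemma 6.2. The first term is bounded exactly as in (5.7). By (6.4) and (6.5), the squared norm of the second is at most
$$C_T(\varepsilon+1/N)\,F_{t+T}(x)\,\mathbf P_T\gamma_t(x).$$
Choosing $\varepsilon$ small and then $N$ large, we get $\gamma_{t+T}\le\frac14\mathbf P_T\gamma_t$. Together with (6.5), this proves
$$\int_{t_*}^\infty I_1(t)\,dt\le C\,\pi_N(\gamma_{t_*})\qquad\text{for every }t_*\ge1. \tag{6.6}$$

*Step 3: regularization.* By Lemma 6.1, the ratio $\pi_N/F_t$ changes by a bounded factor when one particle is moved. Hence $\pi_N(\gamma_t)\le C\sum_{k=1}^sI_k(t)$ for $t\ge1$.

Put $D_k=\pi_N\big(F\sum_i|\nabla(\nabla_i^kF/F)|^2\big)$. Leibniz's rule gives
$$\big|(\partial_t-\mathcal L)\nabla_i^kF\big|\le C\sum_{l=1}^k|\nabla_i^lF|+\frac C{\sqrt N}\sum_{l=0}^{k-1}|\nabla\nabla_i^lF|.$$
We compute as in Step 1, using $|\nabla_iu|\le C$ and $|\nabla u|^2\le CN$. For $t\ge1$, this yields
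$$I_k'\le-2D_k+C\sum_{1\le l\le k}I_l+C\sum_{1\le l<k}D_l,\qquad I_{k+1}\le2D_k+CI_k.$$

By (6.1), $I_1(t)\le e^{Ct}I_1(0)$. Start from $t_1=1$, and suppose that $I_1,\dots,I_k$ are at most $CI_1(0)$ at time $t_k$. The differential inequalities, taken in increasing order, bound $I_1,\dots,I_k$ on $[t_k,t_k+1]$ by $CI_1(0)$. They give the same bound for the integrals of $D_1,\dots,D_k$ over this interval. Hence $I_{k+1}(t_{k+1})\le CI_1(0)$ for some $t_{k+1}\in[t_k,t_k+1]$.

We thus reach a time $t_s\in[1,s]$ at which $\pi_N(\gamma_{t_s})\le CI_1(0)$. By (6.6),
$$\operatorname{Ent}_{\pi_N}(F)=\int_0^{t_s}I_1\,dt+\int_{t_s}^\infty I_1\,dt\le CI_1(0).$$
This ends the proof of Theorem 1.3. ∎
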